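\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}_{[0,\mathsf{A}]}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}
\title{Clipped Precoding and the High-SNR Capacity of Peak-Constrained Dirty Paper Channels with a Widely Spread Discrete State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

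\begin{abstract}
We study the dirty paper channel with input in $[0,\sA]$, Gaussian noise of variance $\sigma^2$, and an i.i.d.\ finite-alphabet state known noncausally at the transmitter. We propose a precoder based on clipping. Its closed-form rate holds for every such state, exceeds the closed-form rates of Zhang and Chaaban at every signal-to-noise ratio (SNR), and is within $0.27$ bits of capacity. At sufficiently high SNR it also exceeds the rate of their grid-based scheme, for all grids and states. We then prove a matching converse: as $\sA/\sigma\to\infty$, the capacity is $\log\frac{\sA+\sqrt{2\pi}\sigma}{\sqrt{2\pi e}\sigma}+o(\sigma/\sA)$ nats if and only if an explicit functional of the state distribution tends to zero. For a state that is uniform on a $\delta$-spaced grid spanning $[0,\sB]$, the condition is $\min\{\sA,\sB\}/\max\{\sigma,\delta\}\to\infty$. In this regime the capacity falls short of the state-free capacity by an amount of order $\sigma/\sA$.
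\end{abstract}

\section{Introduction}\label{sec:intro}
A transmitter in optical wireless communication often knows the interference at a receiver, because it produced that interference itself, for instance as a signal for another user. Its light source also limits the amplitude it can send. These two features lead to the peak-constrained dirty paper channel (DPC) $Y=X+S+Z$, with input $X\in[0,\sA]$, known state $S$, and Gaussian noise $Z$ of variance $\sigma^2$.

The power-constrained DPC is well understood. Starting from the Gelfand-Pinsker (GP) theorem \cite{GP}, Costa \cite{Costa} showed that a known Gaussian state costs nothing, and lattice strategies extend this to arbitrary states \cite{ESZ}. Lower bounds for general noise are given in \cite{BYS}, and causal precoding for discrete states is studied in \cite{FK}. Outside Costa's setting a known state need not be free: with non-Gaussian noise, the loss can be arbitrarily large \cite{CZ}.

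Much less is known under a peak constraint. The closest work is that of Zhang and Chaaban \cite{ZC}, who considered states on an evenly spaced grid. They bounded the capacity from above through the state-free channel, and from below through Costa's coding, Tomlinson-Harashima (TH) precoding, and two new modulo precoders. We know of no later improvement of these bounds. Their closed-form bounds share the high-SNR leading term
\begin{equation}
\sR_\infty\triangleq\log\frac{\sA}{\sqrt{2\pi e}\,\sigma},
\end{equation}
and place the coefficient of the next term, of order $\sigma/\sA$, between $0$ and $\sqrt{2\pi e}$. They do not decide whether the gap to the state-free capacity is due to the schemes or to the channel.

In this paper, we show that the coefficient is at least $\sqrt{2\pi}$ for every finite-alphabet state, and we determine exactly when it equals $\sqrt{2\pi}$. For achievability, we replace the modulo operation by clipping. The resulting closed-form rate improves on \cite[Theorems 2 and 3]{ZC} at every SNR, and on \cite[Theorem 4]{ZC} at all sufficiently high SNR. At moderate SNR, with a state grid matched to $\sA$, the last of these rates can still be larger than ours. For the converse, we introduce a functional that measures how well the output reveals that the input is near $0$ or $\sA$. The coefficient $\sqrt{2\pi}$ is optimal if and only if this functional vanishes in the high-SNR limit. In that case the state provably lowers the capacity.

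Sec.~\ref{sec:model} defines the channel and Sec.~\ref{sec:bench} recalls the benchmark rates. Sec.~\ref{sec:scheme} presents the precoder, and Sec.~\ref{sec:cap} the capacity result. Sec.~\ref{sec:num} compares the rates numerically, and Sec.~\ref{sec:concl} concludes.

\emph{Notations:} Logarithms are natural and rates are in nats unless stated otherwise. We write $\sI$, $\sH$, $\hh$ and $\sD$ for mutual information, entropy, differential entropy and relative entropy. The standard Gaussian density and distribution function are $\phi$ and $\Phi$. Convolution is denoted by $*$, and $(a*P_S)(y)=\E[a(y-S)]$. Integrals without limits are over $\mathbb{R}$. As in \cite{ZC}, ${\rm ESDU}(\sB,\sN)$ is the uniform distribution on $\{i\sB/(\sN-1)\}_{i=0}^{\sN-1}$. Finally, $\clip(w)=\min\{\max\{w,0\},\sA\}$.

\section{The Discrete-State Dirty Paper Channel: Model}\label{sec:model}
\begin{definition}\label{def:dpc}
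The peak-constrained discrete-state DPC is the memoryless channel
\begin{equation}\label{eq:dpc}
Y=X+S+Z,\qquad X\in[0,\sA],\quad Z\sim\mathcal{N}(0,\sigma^2),
\end{equation}
where $\sA,\sigma>0$. The state is i.i.d.\ with an arbitrary distribution $P_S$ on a finite subset of $\mathbb{R}$. It is independent of the noise and is known noncausally to the transmitter only.
\end{definition}
This contains the class of \cite{ZC}, in which $S$ lies on a grid $\{0,\delta,\dots,\sB\}$. By the GP theorem \cite{GP}, \cite[Theorem 7.3]{NIT}, extended to continuous alphabets by the usual quantization, the capacity is
\begin{equation}\label{eq:gp}
\sC=\sup\,\{\sI(T;Y)-\sI(T;S)\}.
\end{equation}
The supremum is over auxiliary variables $T$, with $(T,S)$ independent of $Z$, and maps $X=x(T,S)\in[0,\sA]$. We write $\sC_0$ for the capacity when $S=0$. The following known bound rests on \cite{LMW,McK}.

\begin{thm}[{\cite[Theorem 1]{ZC}}]\label{thm:ub}
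For the DPC in \eqref{eq:dpc},
\begin{equation}\label{eq:ub}
\sC\le\sC_0\le\overline{\sC}\triangleq\min\Bigl\{\frac12\log\Bigl(1+\frac{\sA^2}{4\sigma^2}\Bigr),\ \log\Bigl(1+\frac{\sA}{\sqrt{2\pi e}\,\sigma}\Bigr)\Bigr\}.
\end{equation}
\end{thm}
The first inequality is obtained by revealing $S$ to the receiver, so it needs no grid structure.

\section{Benchmark Achievable Rates}\label{sec:bench}
We compare with the three rates of \cite{ZC}. Costa's coding and TH precoding achieve
\begin{equation}
\sR_0=\frac12\log\frac{\sA^2+12\sigma^2}{2\pi e\sigma^2}.
\end{equation}
Scheme 1 of \cite{ZC} is a dithered modulo precoder with $\sK\ge2$ levels and spacing $\Delta=\sA/(\sK-1)$. It achieves\footnote{The statement of \cite[Theorem 3]{ZC} has $(\sK-2)^{-2}$ in place of $\sK^{-2}$. This is a misprint: the proof and the plotted values there give \eqref{eq:r1}.}
\begin{equation}\label{eq:r1}
\sR_1=\frac12\log\frac{\sA^2+2\sA\Delta+12\sigma^2}{2\pi e\bigl(\sigma^2+(1-\sK^{-2})\Delta^2/12\bigr)}.
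\end{equation}
Scheme 2 requires a state on a $\delta$-spaced grid. With $\sK'=\lfloor\sA/\delta\rfloor+1$, it takes $T$ uniform on $\{0,\delta,\dots,(\sK'-1)\delta\}$ and independent of $S$, and sends $X=(T-S)\bmod\sK'\delta$. Its rate $\sR_2=\sI(T;Y)$ depends on $P_S$ and is evaluated numerically in \cite{ZC}.

\section{Proposed Precoding Scheme}\label{sec:scheme}
Fix $\tau>0$. Let $W$ be independent of $(S,Z)$, with a density that is flat on $[0,\sA]$ and has Gaussian tails:
\begin{equation}\label{eq:pw}
p_W(w)=\frac{1}{\sA+\sqrt{2\pi}\,\tau}\exp\Bigl(-\frac{(w-\clip(w))^2}{2\tau^2}\Bigr).
\end{equation}
Let $T=S+W$, and call $O=W-\clip(W)$ the overshoot. The scheme is GP coding with this auxiliary variable.
\begin{enumerate}
\item \emph{Transmitter:} In the bin of the message, find a codeword that is jointly typical with the state sequence. For each codeword symbol $t$ and state $s$, send $x=\clip(t-s)$.
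\item \emph{Receiver:} Decode the codeword from
\begin{equation}
Y=T+\tilde Z,\qquad \tilde Z\triangleq Z-O.
\end{equation}
\end{enumerate}

\begin{remark}
\begin{enumerate}
\item The transmitter may choose a codeword that it cannot quite reach. This gives it more codewords to choose from, at the price of the extra noise $O$, which is rarely nonzero at high SNR.
\item Forming the auxiliary variable from the state and an independent variable is Costa's idea \cite{Costa}. Densities of the shape \eqref{eq:pw} serve as output densities in the upper bounds of \cite{McK,LMW}. Here that shape is used for achievability.
\item Unlike Schemes 1 and 2, this scheme uses binning, and hence uses the state noncausally.
\end{enumerate}
\end{remark}

\begin{thm}\label{thm:ach}
For the DPC in \eqref{eq:dpc}, we have $\sC\ge\sR_3$, where
\begin{equation}\label{eq:r3}
\sR_3\triangleq\log\lambda-\frac12\Bigl(1-\frac1\lambda\Bigr),\qquad
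\lambda=\frac12\Bigl(1+\sqrt{1+\frac{2\sA^2}{\pi\sigma^2}}\Bigr).
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] $\sR_3\ge\log\frac{\sA+\sqrt{2\pi}\sigma}{\sqrt{2\pi e}\sigma}$.
\item[(b)] $\sR_3>\max\{0,\sR_0,\sR_1\}$ for all $\sA$, $\sigma$ and $\sK$.
\item[(c)] $\overline{\sC}-\sR_3<0.185$ nats, which is less than $0.27$ bits, for all $\sA$ and $\sigma$.
\item[(d)] There is an absolute constant $a_0$ such that $\sR_3\ge\sR_2+0.4\,\sigma/\sA$ whenever $\sA/\sigma\ge a_0$, for every grid and every state distribution on it.
\end{enumerate}
\end{thm}
\begin{proof} See Appendix~\ref{app:ach}. \end{proof}

\section{Capacity at High SNR}\label{sec:cap}
Whether one can do better than Theorem~\ref{thm:ach}(a) at high SNR is decided by the following quantity.

\begin{definition}\label{def:beta}
Let $f$ be the density of $S+\sigma\xi$, where $\xi$ is independent of $S$ and has density $\omega(x)=\frac12e^{-|x|}$. The \emph{edge visibility} of the channel is
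\begin{equation}
\beta\triangleq\sigma\int\frac{\bigl(f(y)+f(y-\sA)\bigr)^2}{\int_{y-\sA}^{y}f(z)\,dz}\,dy .
\end{equation}
\end{definition}
Roughly, $\beta$ is small when the following holds for a uniform input. Even if $X$ lies within a few $\sigma$ of $0$ or $\sA$, the receiver cannot tell, because most states compatible with $Y$ correspond to inputs well inside $[0,\sA]$.

\begin{thm}\label{thm:cap}
For the DPC in \eqref{eq:dpc}, the following hold.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there is a constant $\kappa_\epsilon$, depending only on $\epsilon$, such that for all $\sA\ge\sigma$ and all $P_S$,
\begin{equation}
\sC\le\sR_\infty+\bigl(\sqrt{2\pi}+\epsilon+\kappa_\epsilon\beta\bigr)\frac{\sigma}{\sA}.
\end{equation}
\item[(b)] For every $\beta_0>0$ there are $c_1,a_1>0$, depending only on $\beta_0$, such that $\beta\ge\beta_0$ and $\sA/\sigma\ge a_1$ imply
\begin{equation}
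\sC\ge\sR_\infty+\bigl(\sqrt{2\pi}+c_1\bigr)\frac{\sigma}{\sA}.
\end{equation}
\item[(c)] Along any sequence of channels with $\sA/\sigma\to\infty$, in which $P_S$ may vary,
\begin{equation}\label{eq:main}
\sC=\log\frac{\sA+\sqrt{2\pi}\,\sigma}{\sqrt{2\pi e}\,\sigma}+o\Bigl(\frac{\sigma}{\sA}\Bigr)
\end{equation}
holds if and only if $\beta\to0$.
\end{enumerate}
\end{thm}
\begin{proof}
Parts (a) and (b) are proved in Appendices~\ref{app:conv} and~\ref{app:nec}. If $\beta\to0$, then (a) and Theorem~\ref{thm:ach}(a) give \eqref{eq:main}. Otherwise (b) applies along a subsequence, and \eqref{eq:main} fails.
\end{proof}

For the uniform grid states used in the simulations of \cite{ZC}, the condition is simple.

\begin{cor}\label{cor:grid}
Consider a sequence of channels with $\sA/\sigma\to\infty$.
\begin{enumerate}
\item[(a)] If $S\sim{\rm ESDU}(\sB,\sN)$ and $\delta=\sB/(\sN-1)$, then \eqref{eq:main} holds if and only if
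\begin{equation}\label{eq:n}
n\triangleq\frac{\min\{\sA,\sB\}}{\max\{\sigma,\delta\}}\to\infty.
\end{equation}
\item[(b)] If \eqref{eq:main} holds, then eventually $0.39\,\sigma/\sA\le\sC_0-\sC\le1.63\,\sigma/\sA$.
\end{enumerate}
\end{cor}
\begin{proof} See Appendix~\ref{app:grid}. \end{proof}

Condition \eqref{eq:n} places no restriction on $\sB/\sA$. It covers the broadcast situation, where $\sA$ and $\sB$ are comparable, as well as states much weaker or much stronger than the input.

\section{Numerical Results}\label{sec:num}
Table~\ref{tab:rates} compares the rates, with ${\rm SNR}=10\log_{10}(\sA/\sigma)$ and interference-to-noise ratio ${\rm INR}=10\log_{10}(\sB/\sigma)$. The row $\sR_3$ is computed from \eqref{eq:r3}. The other rows are the values plotted in \cite[Fig.~2]{ZC}, where the state is uniform on a grid whose spacing divides $\sA$.

\begin{table}[!h]
\centering
\caption{Rates in bits per transmission}
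\label{tab:rates}
\begin{tabular}{l|ccccc}
SNR (dB) & 0 & 5 & 10 & 15 & 20\\\hline
$\overline{\sC}$ & 0.161 & 0.820 & 1.774 & 3.113 & 4.655\\
$\sR_3$, any state & 0.100 & 0.560 & 1.615 & 3.048 & 4.633\\
$\sR_1$, optimized over $\sK$ & $-0.137$ & 0.330 & 1.418 & 2.953 & 4.598\\
$\sR_2$, reference INR 20 dB & 0.001 & 0.600 & 1.652 & 3.047 & 4.621\\
$\sR_2$, reference INR 5 dB & 0.021 & 0.793 & 1.736 & 3.068 & 4.628
\end{tabular}
\end{table}

The gain over $\sR_1$ is about $0.2$ bits at 5 and 10 dB. Although $\sR_3$ makes no use of the grid, it exceeds both values of $\sR_2$ at 0 and 20 dB. At 5 and 10 dB, and at 15 dB for the weaker state, Scheme 2 on its matched grid is better.

\section{Conclusions}\label{sec:concl}
Clipped precoding gives a closed-form rate within $0.27$ bits of the capacity of the peak-constrained DPC, for every finite-alphabet state. At high SNR, this rate equals the capacity up to $o(\sigma/\sA)$ exactly when the edge visibility vanishes. We have not made the constants $a_0$, $a_1$, $c_1$ and $\kappa_\epsilon$ explicit. The capacity at finite SNR remains open, as does the value of the $\sigma/\sA$ coefficient when $\beta$ stays bounded away from zero.

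\appendices
\section{Proof of Theorem \ref{thm:ach}}\label{app:ach}
All statements are invariant under scaling, so we set $\sigma=1$ in all appendices.

\emph{Achievability and (a).} We have $\hh(T|S)=\hh(W)$ and $\hh(T|Y)=\hh(\tilde Z|Y)$. The rate in \eqref{eq:gp} is therefore $\hh(W)-\hh(\tilde Z)+\sI(\tilde Z;Y)$. From \eqref{eq:pw}, and by comparing $\tilde Z$ with $\mathcal{N}(0,\tau^2)$,
\[
\hh(W)=\log(\sA+\sqrt{2\pi}\tau)+\frac{\E[O^2]}{2\tau^2},\qquad
\hh(\tilde Z)\le\log(\sqrt{2\pi}\tau)+\frac{1+\E[O^2]}{2\tau^2}.
\]
Hence
\begin{equation}\label{eq:rate}
\sC\ge\log\Bigl(1+\frac{\sA}{\sqrt{2\pi}\tau}\Bigr)-\frac1{2\tau^2}+\sI(\tilde Z;Y).
\end{equation}
Drop the last term. What remains is concave in $1/\tau$. Since $\sA^2=2\pi\lambda(\lambda-1)$, its derivative vanishes at $\tau^{-2}=1-1/\lambda$, where its value is $\sR_3$. Comparing this maximum with the value at $\tau=1$ gives (a).

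\emph{(b).} Since $\log\lambda\ge1-1/\lambda>0$, we have $\sR_3>0$. For $\sK\ge2$,
\[
2\pi e\,e^{2\sR_1}\le\frac{\sA^2+2\sA\Delta+12}{1+\Delta^2/16}\le\sA^2+4\sA+12,
\]
and the final bound also holds for $\sR_0$. On the other hand,
\begin{align*}
2\pi e\,e^{2\sR_3}=2\pi\lambda^2e^{1/\lambda}
&\ge2\pi\bigl(\lambda^2+\lambda+\tfrac12\bigr)=\sA^2+3\pi+\sqrt{4\pi^2+8\pi\sA^2}\\
&\ge\sA^2+3\pi+\tfrac35(2\pi)+\tfrac45\sqrt{8\pi}\,\sA>\sA^2+4\sA+12 .
\end{align*}

\emph{(c).} Differentiation gives
\[
\sA\frac{d\sR_3}{d\sA}=1-\frac1\lambda=\frac{\sA^2}{2\pi\lambda^2}=\frac{\sA^2}{\sA^2+2\pi\lambda}.
\]
This is less than $\sA^2/(\sA^2+4)$, so the gap to the first term in \eqref{eq:ub} increases with $\sA$. It is at least $\sA/(\sA+\sqrt{2\pi e})$ when $1-1/\lambda\ge1/e$, which holds for $\sA\ge2.53$. So the gap to the second term is nonincreasing for $\sA\ge2.53$. At $\sA=2.53$ we have $\lambda=1.6263\ldots$ and $\sR_3>0.2937$, while both terms in \eqref{eq:ub} are below $0.4779$. This proves (c).

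\emph{(d).} In Scheme 2, $\sR_2\le\sI(T;Y|S)=\sI(X;X+Z)$, with $X$ uniform on $\{0,\delta,\dots,(\sK'-1)\delta\}$. If $\delta>5$, then $\sR_2\le\log(1+\sA/5)\le\sR_\infty$ for large $\sA$.

Let $\delta\le5$, and let $D$ be uniform on $[0,\delta)$ and independent of $(X,Z)$. By data processing and Pinsker's inequality,
\begin{align*}
\hh(X+D+Z)-\hh(X+Z)&=\sI(D;X+D+Z)\ge\sI\bigl(D;(D+Z)\bmod\delta\bigr)\\
&=\log\delta-\hh(Z\bmod\delta)\ge\tfrac12\bigl(\E[\cos(2\pi Z/\delta)]\bigr)^2=\tfrac12e^{-4\pi^2/\delta^2}.
\end{align*}
Put $l=\sK'\delta\in(\sA,\sA+\delta]$. The density of $X+D+Z$ is $(\Phi(y)+\Phi(l-y)-1)/l$. The function $\zeta(p)=-p\log p$ is concave with $\zeta(1)=0$, so $\zeta(p+q-1)\le\zeta(p)+\zeta(q)$ for $p,q\le1\le p+q$. Thus
\[
\hh(X+D+Z)\le\log l+\frac1l\int\bigl[\zeta(\Phi)+\zeta(1-\Phi)\bigr].
\]
We use the bound $\zeta(p)+\zeta(1-p)\le(\log2)(4p(1-p))^{1/\log4}$ from \cite{Top}. Also $4\Phi(y)(1-\Phi(y))\le e^{-y^2/2}$, as one sees by comparing the Gaussian measures of a square and its inscribed disk. The last integral is therefore at most $(\log2)\sqrt{2\pi\log4}<2.05$. It follows that
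\[
\sA(\sR_2-\sR_\infty)\le2.05+\sup_{0<\delta\le5}\Bigl\{\delta-\frac{\sA}{2}e^{-4\pi^2/\delta^2}\Bigr\}.
\]
The supremum tends to zero as $\sA\to\infty$. By (a), $\sA(\sR_3-\sR_\infty)>2.5$ for large $\sA$, which proves (d). \qed

\section{Proof of Theorem \ref{thm:cap}(a)}\label{app:conv}
We show that, in any good scheme, $V=X+S$ is nearly determined by $T$ and a very noisy copy of $Y$. A small residual error $v$ then costs about $v^2/2$ nats, and this produces the constant $\int e^{-v^2/2}dv=\sqrt{2\pi}$. The output entropy is bounded by the duality method, as in \cite{McK,LMW}, with a test density adapted to $P_S$.

\subsection{Preliminaries}
Let $\sA\ge1$ and $\omega_{\sA}(x)=\omega(x)+\omega(x-\sA)$. With $f=\omega*P_S$, define
\[
\Omega(y)=f(y)+f(y-\sA),\qquad F(y)=\int_{y-\sA}^yf,\qquad\theta=\Omega/F.
\]
Then $\Omega=\omega_{\sA}*P_S$, $\int\Omega=2$, and $\beta=\int\Omega\theta=\int F\theta^2$. The functions $\log f$, $\log\Omega$ and $\log F$ are $1$-Lipschitz, because $\log\omega$ is. In particular $F(y)\ge(1-e^{-1})\max\{f(y),f(y-\sA)\}$, and so
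\begin{equation}\label{eq:theta}
\theta\le4,\qquad e^{-2|z|}\theta(y)\le\theta(y+z)\le e^{2|z|}\theta(y).
\end{equation}
Direct integration shows that $\omega*\ind$ and $\ind+\omega_{\sA}$ agree up to absolute constant factors. So do $F$ and $(\ind+\omega_{\sA})*P_S$.

Fix $\epsilon\in(0,\frac12)$ and put $\eta=\epsilon^{5/2}$. Choose $L\ge1$ with $\int e^{-\eta\max\{L,|x|\}^2}dx\le\epsilon$, and let
\[
g(x)=\max\bigl\{e^{-(1-\epsilon)x^2/2},\,e^{-\eta\max\{L,|x|\}^2}\bigr\},\qquad G_0(x)=g(x-\clip(x)).
\]
The function $g$ is even and nonincreasing in $|x|$, with $g(0)=1$. Also $\int G_0=\sA+\int g\le\sA+\sqrt{2\pi}+4\epsilon$. In this appendix, $\kappa$ denotes positive constants that may change from one occurrence to the next and depend only on $\epsilon$.

\begin{lem}\label{lem:small}
Let $V$ have mean $m$ and variance $d\le\frac12$, and let $0<\gamma\le1$. With $\kappa_L=4+2e^{L^2}$,
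\[
\sI(V;\sqrt\gamma V+Z)\ge\frac\gamma2\E\bigl[(V-m)^2\mathbf{1}\{|V-m|\le L\}\bigr]-\kappa_Ld^2.
\]
\end{lem}
\begin{proof}
Take $m=0$ and let $p=\PP[|V|\le L]\ge\frac12$. Let $V_1,V_2$ be independent, each with the law of $V$ given $|V|\le L$. Then $\E[V_1^2]\le2d$ and $|\E[V_1]|=|\E[V\mathbf{1}\{|V|>L\}]|/p\le2d$. Let $q$ be the density of $\sqrt\gamma V_1+Z$. Mutual information is nonnegative and concave in the input law, so
\[
\sI(V;\sqrt\gamma V+Z)\ge p\,\sI(V_1;\sqrt\gamma V_1+Z)=p\Bigl(\frac\gamma2\E[V_1^2]-\sD(q\|\phi)\Bigr).
\]
Finally,
\[
\sD(q\|\phi)\le\int\frac{q^2}{\phi}-1=\E[e^{\gamma V_1V_2}]-1\le(\E[V_1])^2+\tfrac12e^{L^2}(\E[V_1^2])^2\le\kappa_Ld^2.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:major}
There is a function $k$ with $|k-\ind|\le\kappa\omega_{\sA}$ such that $G=\phi*k$ satisfies $G\ge G_0+\omega_{\sA}/\kappa$ and $\int G\le\sA+\sqrt{2\pi}+6\epsilon$.
\end{lem}
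\begin{proof}
Let $\Gamma(x)=g(\min\{x,0\})-\Phi(x)$. This function is Lipschitz, does not depend on $\sA$, and satisfies $|\Gamma|+|\Gamma'|\le\kappa\omega$ almost everywhere. Moreover,
\[
G_0(x)=(\phi*\ind)(x)+\Gamma(x)+\Gamma(\sA-x).
\]
For $j\ge1$, let $\chi_j$ and $\psi_j$ have Fourier transforms $e^{-(\nu/j)^4}$ and $e^{\nu^2/2-(\nu/j)^4}$. Then $\chi_j=\phi*\psi_j$, $\chi_j(x)=j\chi_1(jx)$, and $\int\chi_j=1$. Shifting the contour in the inversion formula shows that $\chi_j$ and $\psi_j$ decay faster than every exponential. Since $|\Gamma(x-y/j)-\Gamma(x)|\le\kappa j^{-1}|y|e^{|y|}\omega(x)$, we obtain
\[
|\Gamma*\chi_j-\Gamma|\le\kappa\omega/j,
\]
with $\kappa$ independent of $j$. Also $\phi*\omega\ge c_0\omega$, where $c_0=\E[e^{-|Z|}]$. Fix $j$, depending only on $\epsilon$, so that $|\Gamma*\chi_j-\Gamma|\le\epsilon c_0\omega/2$. Then $k_1=\Gamma*\psi_j+\epsilon\omega$ satisfies
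\[
|k_1|\le\kappa\omega,\qquad\phi*k_1\ge\Gamma+\epsilon c_0\omega/2,\qquad\int\phi*k_1=\int\Gamma+\epsilon.
\]
Take $k(x)=\ind(x)+k_1(x)+k_1(\sA-x)$.
\end{proof}

Put $F_1=G*P_S$ and $F_2=k*P_S$. The bound on $k$ implies $|G-\ind|+|G'|\le\kappa\omega_{\sA}$. Together with $G\ge\ind+\omega_{\sA}/\kappa$, this gives
\begin{equation}\label{eq:F1}
F_1=\phi*F_2,\qquad F/\kappa\le F_1\le\kappa F,\qquad|F_1'|+|F_2-F_1|\le\kappa\Omega.
\end{equation}

\begin{lem}\label{lem:dual}
Let $\kappa_1>0$ depend only on $\epsilon$. There is a positive function $r$ with $\int r\le\int G+\kappa\beta$ and
\[
\E[\log r(v+Z)]\ge\log F_1(v)+\kappa_1\theta(v)^2\qquad\text{for all }v.
\]
\end{lem}
\begin{proof}
Let $b=(F_2-F_1)/F_1$, so that $|b|\le\kappa\theta$. Set $r=F_1\exp(b+\kappa_2\theta^2)$, with $\kappa_2$ chosen below. Fix $v$ and write $\rho=F_1(v+Z)/F_1(v)$ and $b_Z=b(v+Z)$. Since $F_1=\phi*F_2$, we have $\E[\rho(1+b_Z)]=1$. Therefore
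\[
\E[\log\rho+b_Z]=\E[\log\rho-\rho+1+b_Z(1-\rho)]\ge-\E\Bigl[\frac{(\rho-1)^2}{\rho}+|b_Z||\rho-1|\Bigr],
\]
where we used $\log\rho\ge1-1/\rho$. By \eqref{eq:theta}, \eqref{eq:F1} and the Lipschitz bounds on $\log\Omega$ and $\log F$,
\[
|\rho-1|\le\kappa\theta(v)e^{|Z|},\qquad1/\rho\le\kappa e^{|Z|},\qquad|b_Z|\le\kappa\theta(v)e^{2|Z|}.
\]
Thus $\E[\log\rho+b_Z]\ge-\kappa\theta(v)^2$. As $\E[\theta(v+Z)^2]\ge\theta(v)^2\E[e^{-4|Z|}]$, a large enough $\kappa_2$, depending only on $\epsilon$, gives the pointwise claim.

The exponent $b+\kappa_2\theta^2$ is bounded in modulus by $\kappa\theta\le4\kappa$. Hence $r\le F_1(1+b+\kappa\theta^2)$, and $\int r\le\int F_2+\kappa\beta=\int G+\kappa\beta$.
\end{proof}

\subsection{The converse}
Fix $T$ and $x(T,S)$ in \eqref{eq:gp}, and let $V=S+x(T,S)$. Let $(Z_\gamma)$ be a standard Brownian motion, independent of $(T,S)$, with $Z_1=Z$. For $0<\gamma\le1$, put $Y_\gamma=V+Z_\gamma/\gamma$. Then $Y_1=Y$, and $Y_\gamma$ equals $Y$ plus Gaussian noise independent of $(T,S,Y)$. Define
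\[
Q(\gamma)=\hh(Y_\gamma)-\sH(S)+\sH(S|T,Y_\gamma).
\]
Since $V$ is a function of $(T,S)$,
\begin{equation}\label{eq:Q}
\sI(T;Y_\gamma)-\sI(T;S)=Q(\gamma)-\tfrac12\log(2\pi e/\gamma).
\end{equation}
We must bound $Q(1)$, and may assume $Q(1)\ge\log\sA$.

\emph{Step 1: The estimation error is of order $1/\sA$.}
By \eqref{eq:gp}, \eqref{eq:Q} and Theorem~\ref{thm:ub} with noise variance $1/\gamma$, we have $Q(\gamma)\le\log(\sA+\sqrt{2\pi e/\gamma})$. Let $\mmse(\gamma)=\E[(V-\E[V|T,Y_\gamma])^2]$, which is nonincreasing in $\gamma$. The I-MMSE identity \cite{GSV}, applied conditionally on $T$, states that
\[
\sI(V;Y_\gamma|T)=\frac12\int_0^\gamma\mmse(\gamma')\,d\gamma'.
\]
Also $\sH(S|T,Y_\gamma)=\sH(S|T)-\sI(V;Y_\gamma|T)$ and $\hh(Y_{\epsilon/2})\ge\hh(Y)$. Therefore
\[
\frac\epsilon4\mmse(\epsilon)\le\sH(S|T,Y_{\epsilon/2})-\sH(S|T,Y)\le Q(\epsilon/2)-Q(1)\le\frac{\sqrt{4\pi e/\epsilon}}{\sA}.
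\]
Since $\eta=\epsilon^{5/2}$, this gives
\begin{equation}\label{eq:mmse}
\eta\mmse(\epsilon)\le24\epsilon/\sA.
\end{equation}

\emph{Step 2: A bound for each posterior.}
Let $U=(T,Y_\epsilon)$. We have $\sH(S|T,Y)=\sH(S|U,Y)=\sH(S|U)-\sI(V;Y|U)$. Hence
\begin{equation}\label{eq:J}
Q(1)=\hh(Y)-\E[J(U)],\qquad J(u)\triangleq\sD(P_{S|U=u}\|P_S)+\sI(V;Y|U=u).
\end{equation}
Fix $u$, with first component $t$. Let $m$ and $d$ be the mean and variance of $V$ given $U=u$. We claim that
\begin{equation}\label{eq:local}
-J(u)\le\log F_1(m)+\kappa\theta(m)^2+2\eta d.
\end{equation}
For any function $\ell$, the variational formula for relative entropy gives
\begin{equation}\label{eq:gibbs}
-\sD(P_{S|U=u}\|P_S)\le\E[\ell(V-m)|U=u]+\log\sum_sP_S(s)\,e^{-\ell(s+x(t,s)-m)}.
\end{equation}
By the peak constraint, $|s+x(t,s)-m|$ is at least the distance from $m-s$ to $[0,\sA]$. Let $d_0=\eta/\kappa_L<\frac12$.

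Suppose first that $d\le d_0$. Take $\ell(v)=\frac{1-\epsilon}{2}v^2\mathbf{1}\{|v|\le L\}+\eta v^2$. Then $e^{-\ell}\le g$, so the sum in \eqref{eq:gibbs} is at most $(G_0*P_S)(m)\le F_1(m)$. Given $U=u$, observing $Y$ is equivalent to observing
\[
Y-\epsilon Y_\epsilon=(1-\epsilon)V+Z_1-Z_\epsilon,
\]
whose noise is independent of $(U,S)$. Lemma~\ref{lem:small} with $\gamma=1-\epsilon$ gives
\[
\E[\ell(V-m)|U=u]-\sI(V;Y|U=u)\le\eta d+\kappa_Ld^2\le2\eta d,
\]
and \eqref{eq:local} follows.

Suppose now that $d>d_0$. Take $\ell(v)=\eta v^2$. The sum in \eqref{eq:gibbs} is at most $((\ind+\kappa\omega_{\sA})*P_S)(m)\le F_1(m)(1+\kappa\theta(m))$. Dropping the mutual information in $J(u)$, we get $-J(u)\le\eta d+\log F_1(m)+\kappa\theta(m)$. Since $\kappa\theta\le\eta d_0+\kappa^2\theta^2/(4\eta d_0)$ and $d_0<d$, \eqref{eq:local} follows again.

\emph{Step 3: Replacing the posterior mean by $V$.}
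There is $\kappa_1$, depending only on $\epsilon$, such that for all $m$ and $v$,
\begin{equation}\label{eq:move}
\log F_1(m)+\kappa\theta(m)^2\le\log F_1(v)+\kappa_1\theta(v)^2+\eta(m-v)^2,
\end{equation}
where $\kappa$ is the constant in \eqref{eq:local}. Indeed, $|(\log F_1)'|\le\kappa\theta$ by \eqref{eq:F1}. As $\theta\le4$, the left side minus $\log F_1(v)$ is at most $\kappa(1+|m-v|)$. This is at most $\eta(m-v)^2$ once $|m-v|$ exceeds some $L'$ depending only on $\epsilon$. For $|m-v|\le L'$, \eqref{eq:theta} bounds the same difference by $\kappa\theta(v)|m-v|+\kappa\theta(v)^2$, and the arithmetic-geometric mean inequality gives \eqref{eq:move}.

\emph{Step 4: Conclusion.}
Apply \eqref{eq:local} and \eqref{eq:move} with $m=\E[V|U]$ and $v=V$, and average in \eqref{eq:J}. Both $d$ and $(m-V)^2$ have mean $\mmse(\epsilon)$. With Lemma~\ref{lem:dual} and \eqref{eq:mmse}, we obtain
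\begin{align*}
Q(1)&\le\hh(Y)+\E[\log F_1(V)+\kappa_1\theta(V)^2]+3\eta\mmse(\epsilon)\\
&\le\hh(Y)+\E[\log r(Y)]+72\epsilon/\sA\\
&\le\log\int r+72\epsilon/\sA\ \le\ \log\sA+\frac{\sqrt{2\pi}+78\epsilon+\kappa\beta}{\sA}.
\end{align*}
The third inequality is Jensen's. The bound does not depend on $T$ or on the map $x$. By \eqref{eq:gp} and \eqref{eq:Q}, it proves the claim after rescaling $\epsilon$. \qed

\section{Proof of Theorem \ref{thm:cap}(b)}\label{app:nec}
We use the proposed scheme with $\tau=1$ and keep the last term of \eqref{eq:rate}. Since $\log(1+\sqrt{2\pi}/\sA)\ge\sqrt{2\pi}/\sA-\pi/\sA^2$, it suffices to bound $\sA\,\sI(\tilde Z;Y)$ from below, for large $\sA$, by a positive constant depending only on $\beta_0$.

Let $\sA\ge1$. Put $\tilde f=\phi*f$, $\tilde\Omega=\phi*\Omega$, $\tilde F=\phi*F$ and $\tilde\theta=\tilde\Omega/\tilde F$. Then $\log\tilde\Omega$ and $\log\tilde F$ are $1$-Lipschitz, $\tilde\theta\le4$, and $\int\tilde\Omega=2$. The ratio $\tilde f/f$ lies between $\E[e^{-|Z|}]$ and $\E[e^{|Z|}]$. Hence $\tilde\beta\triangleq\int\tilde\Omega\tilde\theta\ge c\beta$, where $c$ denotes positive absolute constants.

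\emph{Step 1: A lower bound on the mutual information.}
Let $Y'=Y+\xi$, where $\xi$ has density $\omega$ and is independent of everything else. Let $\mu(y)=\E[\tilde Z|Y'=y]$. The law of $\tilde Z$ is a mixture of $\mathcal{N}(0,1)$ and $\mathcal{N}(0,2)$, so $\E[e^{t\tilde Z}]\le e^{t^2}$. By data processing and the variational formula,
\[
\sI(\tilde Z;Y)\ge\sI(\tilde Z;Y')\ge\E\Bigl[\sup_t\{t\mu(Y')-t^2\}\Bigr]=\tfrac14\E[\mu(Y')^2].
\]
Put $\Lambda=\sA+\sqrt{2\pi}$ and $\alpha=\sqrt{\pi/2}$. The input $X$ has density $1/\Lambda$ on $(0,\sA)$ and mass $\alpha/\Lambda$ at each endpoint. The density $p_0$ of $X+Z$ therefore satisfies
\begin{align*}
\Lambda p_0(y)&=\Phi(y)-\Phi(y-\sA)+\alpha\phi(y)+\alpha\phi(y-\sA),\\
p_0(y)\,\E[Z|X+Z=y]&=-p_0'(y),\\
\Lambda p_0(y)\,\E[O|X+Z=y]&=\phi(y-\sA)-\phi(y).
\end{align*}
Combining these identities gives
\[
\Lambda p_0(y)\,\E[\tilde Z|X+Z=y]=-\alpha\bigl(\phi'(y)+\phi'(y-\sA)\bigr).
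\]
Now convolve with the density $f$ of $S+\xi$, which is independent of $(W,Z)$. The density of $Y'$ is $p=(\tilde F+\alpha\tilde\Omega)/\Lambda$, and $p\mu=-\alpha\tilde\Omega'/\Lambda$. Thus
\begin{equation}\label{eq:gain}
\sI(\tilde Z;Y)\ge\frac{\alpha^2}{4\Lambda}\int\frac{(\tilde\Omega')^2}{\tilde F+\alpha\tilde\Omega}\ge\frac{c\,\beta'}{\sA},\qquad\beta'\triangleq\int\frac{(\tilde\Omega')^2}{\tilde F}.
\end{equation}

\emph{Step 2: Comparing $\beta'$ with $\tilde\beta$.}
Fix $t>0$ and $1\le l\le\sA$. Let $\mathcal{E}=\{y:\tilde\theta(y)>t\}$, so that $\tilde\beta\le2t+4\int_{\mathcal{E}}\tilde\Omega$. Partition $\mathbb{R}$ into intervals $\mathcal{I}$ of length $l$.

Suppose that $\log\tilde\Omega$ varies by at most $1$ on $\mathcal{I}$. For $y<y'$ in $\mathcal{I}\cap\mathcal{E}$ we have $y'-y\le\sA$, and so
\[
(y'-y)\inf_{\mathcal{I}}\tilde\Omega\le\int_y^{y'}\tilde f+\int_{y-\sA}^{y'-\sA}\tilde f\le\tilde F(y')+\tilde F(y)\le\frac2t\sup_{\mathcal{I}}\tilde\Omega.
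\]
Thus $\mathcal{I}\cap\mathcal{E}$ has diameter at most $2e/t$, and $\int_{\mathcal{I}\cap\mathcal{E}}\tilde\Omega\le\frac{2e^2}{tl}\int_{\mathcal{I}}\tilde\Omega$.

Suppose instead that $\log\tilde\Omega$ varies by more than $1$ on $\mathcal{I}$, and that $\mathcal{I}$ meets $\mathcal{E}$. By the Cauchy-Schwarz inequality, $\int_{\mathcal{I}}(\tilde\Omega'/\tilde\Omega)^2\ge1/l$. On $\mathcal{I}$, the Lipschitz bounds give $\tilde\theta\ge te^{-2l}$ and $\tilde\Omega\ge e^{-l}l^{-1}\int_{\mathcal{I}}\tilde\Omega$. Hence
\[
\int_{\mathcal{I}}\frac{(\tilde\Omega')^2}{\tilde F}=\int_{\mathcal{I}}\Bigl(\frac{\tilde\Omega'}{\tilde\Omega}\Bigr)^2\tilde\theta\,\tilde\Omega\ge\frac{te^{-3l}}{l^2}\int_{\mathcal{I}}\tilde\Omega.
\]
Summing over all intervals,
\[
c\beta_0\le\tilde\beta\le2t+\frac{16e^2}{tl}+\frac{4l^2e^{3l}}{t}\,\beta'.
\]
Choose $t$ and then $l$, depending only on $\beta_0$, so that the first two terms on the right add up to at most $c\beta_0/2$. For $\sA\ge l$, the quantity $\beta'$ is then at least a positive constant depending only on $\beta_0$. With \eqref{eq:gain}, this proves the claim. \qed

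\section{Proof of Corollary \ref{cor:grid}}\label{app:grid}
\emph{(a).} By Theorem~\ref{thm:cap}(c), it suffices to show that $\beta\to0$ if and only if $n\to\infty$. Let $w=\max\{1,\delta\}$.

Suppose that $n\ge4$, and put $j=\sqrt n$. Since $\omega$ is unimodal, $f\le(\frac12+\frac1\delta)/\sN$, and so $\Omega\le4w/(\sN\delta)$. For $y\in[jw,\sA+\sB-jw]$, the interval $[y-\sA,y]\cap[0,\sB]$ has length at least $jw$. It therefore contains at least $jw/(2\delta)$ grid points. Hence
\[
F(y)\ge\tfrac14\PP[y-\sA\le S\le y]\ge\frac{jw}{8\sN\delta},
\]
and $\theta(y)\le32/j$ on this range. To its left,
\[
\int_{-\infty}^{jw}\Omega\le2\PP[S+\xi<jw]\le2\PP[S<2jw]+2e^{-j}\le\frac6j+2e^{-j}.
\]
The same bound holds to its right by symmetry. As $\theta\le4$, we get $\beta=\int\Omega\theta\le112/j+16e^{-j}$, which tends to zero as $n\to\infty$.

Conversely, suppose that $n\le n_0<\sA$, and let $S'$ be an independent copy of $S$. Since $\omega*\omega\ge1/(2e)$ on $[-1,1]$,
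\[
\beta\ge\frac{\int f^2}{\sup F}\ge\frac{\PP[|S-S'|\le1]}{2e\,\sup_x\PP[x\le S\le x+\sA]}.
\]
At least one of $\sB\le n_0$, $\sN\le n_0+1$ and $\sA\le n_0\delta$ holds. In the first two cases, at most $n_0+1$ unit intervals cover the support of $S$, so the numerator is at least $1/(n_0+1)$. In the third case, the numerator is at least $1/\sN$ and the supremum is at most $(n_0+1)/\sN$. In all cases $\beta\ge1/(2e(n_0+1))$. So if $n$ is bounded along a subsequence, $\beta$ does not tend to zero.

\emph{(b).} The upper bound follows from Theorem~\ref{thm:ub}, since $\sqrt{2\pi e}-\sqrt{2\pi}<1.63$. For the lower bound, let the law of $X$ be proportional to Lebesgue measure on $[0,\sA]$ plus an atom of weight $\sqrt\pi$ at each endpoint. Let $p$ be the density of $X+Z$. Then $\int p^2=\E[(\phi*\phi)(X-X')]$, where $X'$ is an independent copy of $X$. Adding the contributions of the continuous part, the cross terms and the atoms,
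\[
(\sA+2\sqrt\pi)^2\int p^2=\Bigl(\sA-\frac2{\sqrt\pi}\Bigr)+2\sqrt\pi+\sqrt\pi+o(1).
\]
By Jensen's inequality, $\hh(X+Z)\ge-\log\int p^2$. Therefore
\[
\sC_0\ge\sR_\infty+\frac{\sqrt\pi+2/\sqrt\pi+o(1)}{\sA}.
\]
Since $\sqrt\pi+2/\sqrt\pi-\sqrt{2\pi}>0.39$, the claim follows from \eqref{eq:main}. \qed

\end{document}
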